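# Uniqueness and Stability of ISP Quality Competition on Overlapping Paths

Claude

*Autonomous unpublished manuscript*

## Abstract

Internet service providers (ISPs) invest in quality together with the other ISPs on a path, and against those on rival paths. Scherrer, Tabaeiaghdaei and Perrig modelled this situation as a game. For heterogeneous ISPs, they found the equilibrium and proved its local stability when it is unique, assuming at most two paths, no overlap, and demand-independent attribute costs.

In this paper, we determine exactly which path systems admit such results in a single market. With demand-independent attribute costs, or with one attribute per ISP, the total equilibrium valuation is unique for all parameters if and only if the overlap is *nested*. With unrestricted costs, all regular equilibria are stable for all parameters if and only if the paths form a *sunflower*, i.e., every ISP lies on one path or on all paths. On sunflowers with demand-independent costs and path-independent attribute weights, the competition converges exponentially from every initial state. Finally, for disjoint paths and the costs of the uniqueness result, competition preserves at least 2/3 of the total monopoly valuation, and this constant is optimal.

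## 1. Introduction

The quality of an Internet path is produced by several ISPs, each of which pays for its own contribution. Moreover, the paths offered to a customer often share ISPs. One investment can therefore help some competitors and hurt others. Does such a market have a predictable outcome? And do self-interested adjustments lead to it?

Scherrer, Tabaeiaghdaei and Perrig [1] introduced a model for these questions. They regard the general equilibrium problem as intractable and solve two special cases, both with disjoint paths. In the first, all ISPs are identical. In the second, ISPs are heterogeneous, but there are at most two paths and attribute costs do not depend on demand. For the second case, they derive the equilibrium [1, Theorem 10] and show that it is locally stable if it is unique [1, Theorem 11]. They also show that competition can lower path valuations, without bounding the loss [1, Theorem 13].

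Later work proves global convergence for broad classes of contests between individual players [2, 3]. Those results do not cover groups of ISPs that share paths (cf. §4).

We treat one market with arbitrarily many paths and arbitrary overlap, and make the following contributions:

- **Equilibria:** Suppose that every ISP has demand-independent attribute costs or a single attribute. Then nested overlap is exactly the topological condition that guarantees a unique total valuation. For demand-independent costs, we give this valuation in closed form (Theorem 1).
- **Stability:** The sunflowers are exactly the path systems on which every regular equilibrium is stable, whatever the parameters (Theorems 2 and 4). Regularity holds for almost all costs. Every two-path market is a sunflower, but already with three paths, a unique equilibrium can be unstable.
- **Global convergence:** On sunflowers with demand-independent costs and path-independent weights, every trajectory converges exponentially, even if there is a continuum of equilibria (Theorem 3).
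- **Competition effects:** On disjoint paths, under the cost assumption of the first item, competition destroys at most one third of the total valuation. This bound is tight (Theorem 5).

## 2. Model and First Insights

We use the single-market model of [1].

**Paths and valuations.** A market has a set $R$ of $Q$ distinct paths, each a finite non-empty set of ISPs. We write $R_n\neq\emptyset$ for the set of paths containing ISP $n$. This ISP chooses finitely many attributes $a_{nk}\ge0$. Path $r$ has valuation
$$v_r=b_r+\sum_{n\in r}\sum_k\alpha_{rnk}a_{nk},$$
with base valuation $b_r\ge0$ and weights $\alpha_{rnk}>0$. The total valuation is $V=\sum_r v_r$. With $S=1+V$, path $r$ is selected with probability $p_r=v_r/S$.

**Profit.** For an attribute $i=(n,k)$, put $\alpha_i=\sum_{r\in R_n}\alpha_{rnk}$ and measure the attribute by $x_i=\alpha_i a_{nk}$. Let $f_{ri}=\alpha_{rnk}/\alpha_i$ for $r\in R_n$, and $f_{ri}=0$ otherwise. Then
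$$v_r=b_r+\sum_i f_{ri}x_i,\qquad S=1+\sum_r b_r+\sum_i x_i .$$
We write $i\in n$ if attribute $i$ belongs to ISP $n$, and define
$$W_n=1+\sum_{r\notin R_n}v_r,\qquad s_n=1-\frac{W_n}{S},\qquad m_n=\rho_n-\sum_{i\in n}\phi_ix_i .$$
Thus $s_n$ is the market share of ISP $n$ and $m_n$ is its margin. Note that $W_n$ does not depend on the attributes of $n$. Up to a constant, the profit is
$$\pi_n=d\,s_nm_n-\sum_{i\in n}\gamma_ix_i .$$
Here $d>0$ is the demand limit, and $\rho_n$ is the net revenue, written $\rho_n-\phi_{n0}$ in [1]. The numbers $\phi_i,\gamma_i\ge0$ are the demand-dependent and demand-independent cost coefficients of [1], divided by $\alpha_i$. Throughout, we exclude degenerate cases by assuming $\rho_n>0$ and $\phi_i+\gamma_i>0$. *Equilibrium* means pure Nash equilibrium.

**Parameter classes.** Some results use one of the following conditions.

- Costs are *fixed* if all $\phi_i=0$.
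- Costs are *simple* if every ISP either has one attribute or has $\phi_i=0$ for all its attributes.
- Weights are *path-independent* if $\alpha_{rnk}$ is the same for all $r\in R_n$. This is automatic for disjoint paths.

The heterogeneous markets of [1] satisfy all three conditions. Its homogeneous markets have simple costs once the identical attributes of each ISP are merged.

**Overlap.** The paths are *nested* if any two sets $R_n,R_l$ are disjoint or one contains the other. This holds whenever paths that meet continue together to the destination, as under destination-based forwarding.

The paths form a *sunflower* if every ISP lies on exactly one path (a *private* ISP) or on all paths (a *core* ISP). For $Q=1$, we count all ISPs as private. Disjoint paths form a sunflower, as do any two paths, and every sunflower is nested.

## 3. Theoretical Analysis

### 3.1 Optimal Attribute

For $i\in n$, we have $\partial\pi_n/\partial x_i=M_i-\gamma_i$, where
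$$M_i=\frac{dW_nm_n}{S^2}-d\phi_is_n .$$
Rearranging gives
$$M_i-\gamma_i=\frac{d\phi_i+\gamma_i}{S^2}\,(\Theta_i-S^2),\qquad \Theta_i=\frac{dW_n(\phi_iS+m_n)}{d\phi_i+\gamma_i}. \tag{1}$$
The term $\Theta_i$ does not depend on $x_i$. With $T_i=\sqrt{\max(0,\Theta_i)}$, the profit therefore increases in $x_i$ while $S<T_i$, and decreases afterwards. The optimal attribute is $x_i^*=\max(0,x_i+T_i-S)$, as in [1, Theorem 1]. The competition dynamics $\dot x_i=x_i^*-x_i$ of [1] become
$$\dot x_i=\max(-x_i,\ T_i-S). \tag{2}$$
This vector field is locally Lipschitz, because the second branch matters only if $T_i\ge S-x_i\ge1$. Its rest points are characterized by
$$M_i\le\gamma_i\ \text{ for all } i,\quad\text{with equality if }x_i>0. \tag{3}$$

Every equilibrium satisfies (3). We call attribute $i$ *active* if $x_i>0$. An equilibrium is *regular* if $M_i<\gamma_i$ for all inactive attributes and the matrix $(\partial M_i/\partial x_j)$ over the active attributes is non-singular.

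**Lemma 1. Existence and Regularity.** *The following hold for every path system.*

1. *We have $x_i^*\le\kappa_i^2$, where $\kappa_i=\sqrt{d\rho_n/(d\phi_i+\gamma_i)}$. Hence all trajectories of (2) are bounded.*
2. *With simple costs, an equilibrium exists, and the equilibria are exactly the solutions of (3).*
3. *Given all other parameters, every equilibrium is regular for almost every vector $(\gamma_i)$.*

Appendix A contains the proof.

### 3.2 Equilibria

We first ask when the model predicts a single total valuation.

**Theorem 1. Equilibrium in Nested Markets.**

1. *If the paths are nested and costs are simple, all equilibria have the same total valuation $V^+$.*
2. *If the paths are nested and costs are fixed, then $1+V^+=\max_C S_C$. Here $C$ ranges over the sets of ISPs no two of which share a path, $S_\emptyset=1+\sum_rb_r$, and for $C\ne\emptyset$,*
$$S_C=\frac{|C|-1+\sqrt{(|C|-1)^2+4c_CB_C}}{2c_C},\qquad c_C=\sum_{n\in C}\min_{i\in n}\frac{\gamma_i}{d\rho_n},\qquad B_C=1+\sum_{r:\,r\cap C=\emptyset}b_r .$$
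3. *If the paths are not nested, there are parameters with fixed costs, unit weights and one attribute per ISP for which two equilibria have different total valuations.*

Appendix B contains the proof.

A maximizing set $C$ can be formed from the investing ISPs with maximal path sets. For two disjoint paths with one investing ISP on each, $S_C-1$ is the sum of the two valuations in [1, Theorem 10].

Part 1 needs some assumption on costs. Consider one ISP on one path, with $b_r=0$, $d=\rho_n=1$, and two attributes with $(\phi,\gamma)=(1/3,0)$ and $(0,(1-1/\sqrt3)^2)$. For a given valuation, profit is affine in the split between the attributes, so mixing them brings no gain. Each attribute alone yields maximum profit $1/3$, at the different valuations $1$ and $1/(\sqrt3-1)$.

### 3.3 Stability

#### 3.3.1 Sunflower Markets

Our first stability result allows all costs, all weights, and any number of attributes.

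**Theorem 2. Local Stability in Sunflower Markets.** *If the paths form a sunflower, every regular equilibrium is locally exponentially stable under (2). This remains true if each equation in (2) is multiplied by its own constant speed $\eta_i>0$.*

Appendix C contains the proof.

Intuitively, the ISPs on path $r$ can reinforce a disturbance of the total valuation by a factor of at most $p_r^2$. Since $\sum_rp_r^2<1$, no disturbance can sustain itself.

For the costs of the heterogeneous markets in [1], a much stronger statement holds. It needs neither regularity nor uniqueness.

**Theorem 3. Global Convergence in Sunflower Markets.** *Let the paths form a sunflower, with fixed costs and path-independent weights. Then:*

1. *all equilibria have the same path valuations $(v_r)$;*
2. *every equilibrium is Lyapunov stable;*
3. *every trajectory of (2) converges exponentially to a single equilibrium.*

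Appendix D contains the proof.

In particular, Theorem 3 covers any number of disjoint paths with fixed costs. It is stronger than [1, Theorem 11] even for two paths, because it is global and permits ties among attributes.

#### 3.3.2 All Other Markets

Neither theorem extends to any further path system.

**Theorem 4. Instability beyond Sunflowers.** *If the paths do not form a sunflower, there are parameters with fixed costs, unit weights and one attribute per ISP for which a regular equilibrium is unstable under (2). If the paths are nested, the parameters can be chosen such that this equilibrium is the only one, and the trajectories from almost all initial states fail to converge.*

Appendix E contains the proof.

The three paths $\{1\}$, $\{2,3\}$ and $\{2,4\}$ illustrate the mechanism. Let the middle path have a high base valuation. An investment by ISP 1 provokes a strong response from ISP 2. That response also improves the third path, which provokes a strong response from ISP 3. This in turn discourages ISP 1, but with enough delay that the oscillation grows.

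### 3.4 Competition Effects

We now make the comparison of [1, Theorems 12 and 13] for any number of disjoint paths. Without competition, each path $r$ forms its own market with demand limit $d_r>0$ and equilibrium valuation $v_r^{\mathrm M}$. Let $V^{\mathrm M}=\sum_rv_r^{\mathrm M}$. With competition, all paths form one market with demand limit $d=\sum_rd_r$, equilibrium valuations $v_r^+$, and total valuation $V^+$.

**Theorem 5. Bounded Attribute Decline under Competition.** *For disjoint paths and simple costs,*
$$v_r^{\mathrm M}-v_r^+\le\frac{d_r}{2d}\,V^+\ \text{ for every }r,\qquad\text{and hence}\qquad V^+\ge\tfrac23V^{\mathrm M}.$$
*The constant $2/3$ is optimal, already for two paths with fixed costs. If costs are fixed and all base valuations are zero, then $V^+\ge V^{\mathrm M}$ at every demand level.*

Appendix F contains the proof.

With fixed costs, the decline discovered in [1] thus requires a positive base valuation. The worst case is approached when a slightly attractive path enters the market, brings almost no demand, and just deters the incumbent from investing.

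## 4. Related Work

**Group contests.** With disjoint paths and fixed costs, the model of [1] is a lottery contest between groups, with head starts and an outside option. Baik [4] showed that only the highest-valuation members of a group exert effort in such contests. Our uniqueness proof adapts the share-function reasoning of Cornes and Hartley [5] to nested groups. Players who benefit from several outcomes appear in the work of Linster [6] and of Esteban and Ray [7], where equilibria need not be unique. Send [8] studies non-exclusive groups. We know of no earlier classification of the membership structures that guarantee uniqueness or stability.

**Best-response dynamics.** Elkind, Ghosh and Goldberg [2] proved global convergence of continuous best-response dynamics in Tullock contests with convex costs. Ghosh [3] extends this to unequal speeds and to a broad class of aggregative games. He also treats socially concave games at equal speeds. These results essentially settle the case of disjoint paths with a single one-attribute ISP on each.

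Shared paths fall outside both classes. A best response depends separately on the investments of partners and of rivals, rather than on their sum. Moreover, profit is concave in a partner's investment, whereas social concavity requires convexity. Monotonicity does not suffice either: strong monotonicity gives local stability, but permits periodic orbits [3, Theorems 4.4 and 9.5].

**Lyapunov methods.** The proof of Theorem 3 uses the known monotonicity of lottery contests, in the sense of Rosen [9]. The idea of integrating an adjustment rule against marginal payoffs comes from the study of stable games by Hofbauer and Sandholm [10]. Our function also appears related to the spherical-inversion function of [3]. The additional steps here handle attributes whose optimal value is zero, core ISPs, and ties within a path.

## 5. Conclusion

In a single market, path overlap determines which guarantees hold for all parameters. With simple costs, a unique total valuation is guaranteed exactly for nested paths. Stability of regular equilibria is guaranteed exactly for sunflowers. On every path system between these two classes, the market can have a unique equilibrium that the ISPs almost never reach.

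We have not proved global convergence on sunflowers with demand-dependent costs or path-dependent core weights. For those markets, our stability result is local. Networks with several coupled markets also remain open.

## Appendix A. Proof of Lemma 1

**Part 1.** Suppose $x_i^*>0$, and consider the profile in which $x_i$ is replaced by $x_i^*$. There $M_i=\gamma_i$ and $x_i^*/S\le s_n\le1$, so
$$\frac{d\rho_n}{S}\ge\frac{dW_nm_n}{S^2}=d\phi_is_n+\gamma_i\ge(d\phi_i+\gamma_i)\frac{x_i^*}{S}.$$
Hence $x_i^*\le\kappa_i^2$. Every box $\prod_i[0,X_i]$ with $X_i\ge\kappa_i^2$ is therefore forward invariant.

**Part 2.** The continuous map $x\mapsto x^*$ sends such a box into itself. By Brouwer's theorem, (3) has a solution. For an ISP with one attribute, (3) implies optimality by (1). For an ISP with all $\phi_i=0$, profit is jointly concave in its attributes, so (3) again implies optimality.

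**Part 3.** Fix a set $J$ of active attributes and set the others to zero. By Sard's theorem, the critical values of the smooth map $x_J\mapsto(M_j)_{j\in J}$ form a null set. For $i\notin J$, the image of $x_J\mapsto(M_j)_{j\in J\cup\{i\}}$ is null because the target has higher dimension. A non-regular equilibrium requires the corresponding coordinates of $\gamma$ to lie in one of these finitely many null sets. ∎

## Appendix B. Proof of Theorem 1

### B.1 Uniqueness

For $i\in n$, condition (3) can be written as
$$m_n\le H_i(s_n,S),\ \text{ with equality if }x_i>0,\qquad H_i(s,S)=\frac{S(\phi_is+\gamma_i/d)}{1-s}. \tag{4}$$
The function $H_i$ is strictly increasing in $s\in[0,1)$ and non-decreasing in $S$.

Suppose that two equilibria $x,x'$ have $S<S'$. Let $I$ be the set of ISPs that own an attribute $i$ with $x_i'>x_i$. For such $n$ and $i$, simple costs give $m_n'\le m_n$. Since $x_i'>0$,
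$$H_i(s_n',S')=m_n'\le m_n\le H_i(s_n,S)\le H_i(s_n,S').$$
Thus $s_n'\le s_n$ for all $n\in I$.

By nestedness, the distinct maximal sets among $\{R_n:n\in I\}$ are disjoint. They cover all paths that meet $I$, so the total selection probability of these paths does not increase. Every other path has $v_r'\le v_r$, and hence $p_r'\le p_r$. Summing over all paths gives $1-1/S'\le1-1/S$, a contradiction.

### B.2 Closed form

Let $c_n=\min_{i\in n}\gamma_i/(d\rho_n)$. With fixed costs, (3) gives $W_n\le c_nS^2$, with equality if $n$ has an active attribute. For every admissible $C$, an equilibrium therefore satisfies
$$S\ \ge\ B_C+\sum_{n\in C}(S-W_n)\ \ge\ B_C+|C|S-c_CS^2 . \tag{5}$$
It follows that $S\ge S_C$.

Now consider the sets $R_n$ of the ISPs with an active attribute. Form $C$ by choosing one such ISP for each distinct maximal set. By nestedness, $C$ is admissible. Every path that avoids $C$ has $v_r=b_r$. Both inequalities in (5) are then equalities, so $S=S_C$.

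### B.3 Prescribing an equilibrium

The following construction is used here and in Appendix E. Give every ISP one attribute, unit weights and fixed costs. Then $T_n=\kappa_n\sqrt{W_n}$, and $\kappa_n>0$ can be set freely through $\gamma_n$. Moreover,
$$\nu_{nl}:=\frac{\partial W_n}{\partial x_l}=\frac{|R_l\setminus R_n|}{|R_l|}.$$

Select a set $J$ of ISPs. For $n\notin J$, put $\kappa_n=1/2$. Then $T_n<S$ everywhere, so $n$ is strictly inactive in every equilibrium.

Let $x^\circ$ equal $1$ on $J$ and $0$ elsewhere. For $n\in J$, put $\kappa_n=S/\sqrt{W_n}$, evaluated at $x^\circ$. By Lemma 1, $x^\circ$ is an equilibrium. Near $x^\circ$, the ISPs outside $J$ obey $\dot x_n=-x_n$. On $J$, the Jacobian of (2) at $x^\circ$ is
$$A_{nl}=\frac{S\,\nu_{nl}}{2W_n}-1 . \tag{6}$$
By (1), $x^\circ$ is regular exactly if $A$ is non-singular.

### B.4 Non-nested paths

Choose ISPs $1,2$ such that $R_1$ and $R_2$ intersect but neither contains the other. Then $\nu_{12},\nu_{21}>0$. Give one path in $R_1\cap R_2$ base valuation $b$, give all other paths base valuation zero, and apply B.3 with $J=\{1,2\}$.

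At $x^\circ$, we have $S=b+3$, $W_1=1+\nu_{12}$ and $W_2=1+\nu_{21}$. For large $b$, both $\kappa_1$ and $\kappa_2$ are thus smaller than $b+1$. At $x=0$, we have $W_1=W_2=1$ and $S=b+1$, so $x=0$ is also an equilibrium. The two total valuations are $b+2$ and $b$. ∎

## Appendix C. Proof of Theorem 2

### C.1 Active attributes

We first show that each ISP has at most one active attribute at a regular equilibrium. For $i,j\in n$,
$$\frac{\partial^2\pi_n}{\partial x_i\partial x_j}=-\frac{2dW_nm_n}{S^3}-\frac{dW_n}{S^2}(\phi_i+\phi_j).$$
For $i\neq j$, the Hessian in $(x_i,x_j)$ has determinant $-(dW_n/S^2)^2(\phi_i-\phi_j)^2$. If both attributes are active, this Hessian is negative semidefinite, which forces $\phi_i=\phi_j$. But then $M_i$ and $M_j$ are the same function, contradicting regularity.

Near the equilibrium, inactive attributes obey $\dot x_i=-\eta_ix_i$, and active attributes obey $\dot x_i=\eta_i(T_i-S)$. The dynamics are thus smooth with a block-triangular Jacobian, and it suffices to study the active block. By (1), this block is a positive diagonal matrix times $(\partial M_i/\partial x_j)$. Hence zero is not an eigenvalue.

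### C.2 Linearization

Let $y$ be an eigenvector of the active block with eigenvalue $\lambda$. For active $i\in n$, put
$$w_i=\frac{W_n}{S}\in(0,1],\qquad\theta_i=\frac{d\phi_i}{d\phi_i+\gamma_i}\in[0,1].$$
Also put $\xi_r=\sum_if_{ri}y_i$ and $\sigma=\sum_r\xi_r$.

In direction $y$, the derivative of $W_n$ is $\omega_i=\sigma-\xi_r$ if $n$ is private on $r$, and $\omega_i=0$ if $n$ is a core ISP. Since $T_i=S$ at the equilibrium, and $i$ is the only active attribute of $n$, the derivative of $T_i$ is
$$\frac{\omega_i}{2w_i}+\frac{\theta_iw_i}{2}(\sigma-y_i).$$
The eigenvalue equations therefore read
$$\Big(\frac{2w_i\lambda}{\eta_i}+\theta_iw_i^2\Big)y_i=\begin{cases}-\xi_r-\beta_i\sigma& i\text{ private on }r,\\ -\beta_i\sigma& i\text{ core.}\end{cases} \tag{7}$$
For private $i$, we have $\beta_i=2w_i-\theta_iw_i^2-1\ge-(1-w_i)^2=-p_r^2$. For core $i$, we have $\beta_i=2w_i-\theta_iw_i^2>0$.

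### C.3 Location of the eigenvalues

Suppose that $\lambda\ne0$ and $\operatorname{Re}\lambda\ge0$. By conjugation, we may assume $\operatorname{Im}\lambda\ge0$. Let $P_r$ be the set of active private attributes on $r$, and define
$$g_i=\Big(\frac{2w_i\lambda}{\eta_i}+\theta_iw_i^2\Big)^{-1},\qquad G_r=1+\sum_{i\in P_r}g_i .$$
The numbers $1$, $g_i$ and $G_r$ are non-zero and lie in the closed fourth quadrant. The quotient of any two of them has non-negative real part. Consequently,
$$\operatorname{Re}\frac{g_i}{G_r}\ge0\ \text{ for all active }i,\qquad\sum_{i\in P_r}\operatorname{Re}\frac{g_i}{G_r}=1-\operatorname{Re}\frac1{G_r}\le1 . \tag{8}$$

Substituting (7) into the definition of $\xi_r$ gives $\xi_r=-U_r\sigma$, where
$$U_r=\sum_{i\in P_r}\beta_i\frac{g_i}{G_r}+\sum_{i\text{ active core}}f_{ri}\beta_i\frac{g_i}{G_r}.$$
By (8) and the bounds on $\beta_i$, we have $\operatorname{Re}U_r\ge-p_r^2$.

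Summing over $r$ gives $(1+\sum_rU_r)\sigma=0$. The first factor has real part at least $1-\sum_rp_r^2>0$. Hence $\sigma=0$, all $\xi_r=0$, and $y=0$ by (7), a contradiction. All eigenvalues thus have negative real part. ∎

## Appendix D. Proof of Theorem 3

### D.1 Normal form

Define $q_r=(S-v_r)/S^2$. Along any differentiable curve of non-negative valuations, we have $\dot q_r=-(\dot v_r+(1-2p_r)\dot S)/S^2$. Using $\sum_r\dot v_r=\dot S$, we obtain
$$\sum_r\dot v_r\dot q_r=-\frac1{S^2}\Big[\sum_r(\dot v_r-p_r\dot S)^2+\Big(1-\sum_rp_r^2\Big)\dot S^2\Big]. \tag{9}$$
The bracket is a positive definite quadratic form in $\dot v$.

Put $u_i=\sum_rf_{ri}q_r$. With fixed costs, $T_i=\kappa_i\sqrt{W_n}$. We claim that $T_i/S-1=h_i(u_i)$ for a smooth bijection $h_i:(0,\infty)\to(-1,\infty)$ with $h_i'>0$.

- If $i$ is private on $r$, then $u_i=q_r=W_n/S^2$. Take $h_i(u)=\kappa_i\sqrt u-1$.
- If $i$ is a core attribute, then $W_n=1$, and path-independence gives $f_{ri}=1/Q$. Hence $u_i=\chi(S):=((Q-1)S+1)/(QS^2)$. The function $\chi$ is a decreasing diffeomorphism of $(0,\infty)$. Take $h_i(u)=\kappa_i/\chi^{-1}(u)-1$.

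With $z_i=x_i/S\in[0,1)$, the dynamics become
$$\dot x_i=Se_i,\qquad e_i=\max(-z_i,h_i(u_i)).$$
Let $\bar u_i=h_i^{-1}(0)$. A profile is an equilibrium exactly if $u_i\le\bar u_i$ for all $i$, with equality for active $i$.

### D.2 Uniqueness of path valuations

For two equilibria $x,x'$, the last condition gives
$$0\le\sum_i(x_i-x_i')(u_i-u_i')=\sum_r(v_r-v_r')(q_r-q_r').$$
Integrating (9) along the segment from $v'$ to $v$ shows that the right side is negative unless $v=v'$. This proves part 1.

### D.3 Lyapunov function

Define
$$L=\sum_iL_i,\qquad L_i=\int_{\bar u_i}^{u_i}\max(-z_i,h_i(u))\,du .$$
Splitting the integral at $h_i^{-1}(-z_i)$ gives
$$L_i=\Lambda_i(e_i)+\mu_iz_i, \tag{10}$$
where
$$\Lambda_i(e)=\int_{\bar u_i}^{h_i^{-1}(e)}h_i(u)\,du\ge0,\qquad\mu_i=\max\big(0,\ h_i^{-1}(-z_i)-u_i\big).$$
Thus $L\ge0$, and $L$ vanishes at equilibria.

As a function of $(u_i,z_i)$, the term $L_i$ is continuously differentiable, with partial derivatives $e_i$ and $\mu_i$. Since $\sum_if_{ri}e_i=\dot v_r/S$,
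$$\dot L=\frac1S\sum_r\dot v_r\dot q_r+\sum_i\mu_i\dot z_i .$$

The first sum is controlled by (9). For the second, note that $\dot x_j\ge-x_j$ for all $j$, so $S+\dot S\ge1$. If $\mu_i>0$, then $\dot x_i=-x_i$, and hence
$$\dot z_i=-z_i\frac{S+\dot S}{S}\le-\frac{z_i}{S}.$$
On every compact set of profiles, there is therefore a constant $c>0$ with
$$\dot L\le-cD,\qquad D:=\|\dot v\|^2+\sum_i\mu_ix_i . \tag{11}$$

### D.4 Limit points

Every trajectory is bounded by Lemma 1. By LaSalle's invariance principle, each of its limit points lies on a bounded solution, defined for all real times, along which $D=0$.

Along such a solution, $v$ is constant, and so is each $T_i-S$. We distinguish three cases.

- If $T_i-S>0$, then $x_i$ grows without bound, which is impossible.
- If $T_i-S=0$, then $\dot x_i=0$.
- If $T_i-S<0$ and $x_i(t_0)>0$, then $\dot x_i\le-\min(x_i(t_0),S-T_i)$ for all $t\le t_0$. This makes $x_i$ unbounded in backward time. Hence $x_i\equiv0$.

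Every limit point is thus an equilibrium.

### D.5 Estimate near an equilibrium

Fix an equilibrium $x^\circ$. We write $\lesssim$ for inequalities that hold up to a constant factor on a small neighborhood of $x^\circ$. We show that
$$\|\dot x\|^2\lesssim D. \tag{12}$$

Call $i$ *tight* if $u_i(x^\circ)=\bar u_i$. If $i$ is not tight, then $x_i^\circ=0$, and $\mu_i$ is bounded away from zero near $x^\circ$. Hence $\dot x_i^2=x_i^2\lesssim\mu_ix_i\le D$.

Divide the tight attributes into classes: one class of private attributes for each path $r$, and one class of core attributes. Let $E_r$ and $E_0$ be the respective sums of $\dot x_i$. Within a class, all attributes have the same $W_n$, and tightness forces the same $\kappa_i$. Their velocities thus have the same weak sign, so each $|\dot x_i|$ is at most the absolute value of its class sum.

The difference between $\dot v_r$ and $E_r+E_0/Q$ involves only non-tight attributes. Therefore
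$$|E_r+E_0/Q|\lesssim\sqrt D\quad\text{for every }r. \tag{13}$$

At every profile, some path $r$ satisfies $E_rE_0\ge0$. This is clear if a class is empty. Otherwise, $E_r$ has the weak sign of $q_r-q_r(x^\circ)$, and $E_0$ has the weak sign of the average of these differences. At least one difference has the weak sign of the average.

For that path, (13) gives $|E_0|\lesssim\sqrt D$. Applying (13) again gives $|E_r|\lesssim\sqrt D$ for all paths. This proves (12).

### D.6 Stability and convergence

Near $e=0$, the function $\Lambda_i(e)$ lies between two positive multiples of $e^2$. Combining (10), (11) and (12) gives
$$\|\dot x\|^2\lesssim L\lesssim D\lesssim-\dot L .$$
While a trajectory stays in the neighborhood, $L$ thus decays exponentially, and $\|\dot x(t)\|\lesssim\sqrt{L(x(0))}\,e^{-c't}$ for some $c'>0$. The distance travelled is at most a constant times $\sqrt{L(x(0))}$, which tends to zero as $x(0)\to x^\circ$.

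A trajectory that starts close enough to $x^\circ$ therefore stays close and converges exponentially. This proves part 2. By D.4, every trajectory comes arbitrarily close to some equilibrium, so it converges exponentially. Its limit is an equilibrium, again by D.4. This proves part 3. ∎

## Appendix E. Proof of Theorem 4

### E.1 Non-nested paths

Take the equilibrium $x^\circ$ from B.4. By (6), $A_{11}=A_{22}=-1$, while $A_{12}$ and $A_{21}$ tend to infinity with $b$. For large $b$, we get $\det A<0$. The equilibrium is then regular and has a positive eigenvalue, so it is unstable.

### E.2 Nested paths: instability

Let the paths be nested but not a sunflower. We choose three ISPs.

- ISP 2 lies on at least two paths, but not on all.
- Two distinct paths in $R_2$ differ in some ISP, which we call 3. Nestedness gives $R_3\subsetneq R_2$.
- ISP 1 lies on a path outside $R_2$. Nestedness gives $R_1\supsetneq R_2$ or $R_1\cap R_2=\emptyset$.

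Thus $\nu_{21},\nu_{31},\nu_{32}>0$ and $\nu_{23}=0$.

Give one path in $R_3$ base valuation $b$, give all other paths base valuation zero, and apply B.3 with $J=\{1,2,3\}$. At $x^\circ$, we have $S=b+4$, while $W_2$ and $W_3$ do not depend on $b$. By (6),
$$A=\begin{pmatrix}-1&-\tau&-\tau\\A_{21}&-1&-1\\A_{31}&A_{32}&-1\end{pmatrix},$$
where $A_{21},A_{31},A_{32}$ are affine in $b$ with positive slopes. If $R_1\supsetneq R_2$, then $\tau=1$. Otherwise $W_1=S-1$, and $\tau=1-S/(2(S-1))\in[1/3,1/2)$.

The characteristic polynomial is $\lambda^3+3\lambda^2+k_1\lambda+k_0$, with
$$k_1=3+\tau(A_{21}+A_{31})+A_{32},\qquad k_0=(1+\tau A_{21})(1+A_{32}).$$
Since $k_1$ grows linearly and $k_0$ quadratically in $b$, we have $k_0>3k_1>0$ for large $b$. The polynomial is then positive at $-3$, so it has a real root below $-3$. The other two roots have positive sum and positive product, and hence positive real parts. Thus $x^\circ$ is regular, hyperbolic and unstable.

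### E.3 Nested paths: uniqueness and non-convergence

Let $x'$ be any equilibrium, and put $\Delta=x'-x^\circ$. By Theorem 1, both equilibria have the same $S$, so $\Delta_1+\Delta_2+\Delta_3=0$. For $n\in J$, condition (3) gives $W_n'\le W_n^\circ$, and strict inequality forces $x_n'=0$, i.e., $\Delta_n=-1$. Moreover,
$$W_2'-W_2^\circ=\nu_{21}\Delta_1,\qquad W_3'-W_3^\circ=\nu_{31}\Delta_1+\nu_{32}\Delta_2 .$$

The first identity gives $\Delta_1\le0$. If $\Delta_1<0$, then $\Delta_2=-1$ and in turn $\Delta_3=-1$, contradicting the zero sum. Hence $\Delta_1=0$, and the second identity gives $\Delta_2\le0$. If $\Delta_2<0$, then $\Delta_3=-1$, again a contradiction. Thus $x'=x^\circ$.

A convergent trajectory tends to a rest point, which must be $x^\circ$ by Lemma 1. By the stable manifold theorem, it lies on the local stable manifold of $x^\circ$ at some integer time. This manifold has codimension two. By Grönwall's inequality, the time-$t$ maps are bi-Lipschitz on each compact invariant box, so preimages of null sets are null. The initial states of convergent trajectories therefore form a null set. ∎

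## Appendix F. Proof of Theorem 5

Write $v_r=v_r^+$, $S=1+V^+$, $W_r=S-v_r\ge1$ and $\delta_r=d_r/d$.

### F.1 Bound on the decline

The claim for path $r$ is trivial unless $v_r^{\mathrm M}>v_r$. In that case, some attribute $i\in n$ on $r$ is strictly larger in the monopoly. It is therefore active there, and simple costs give $m_n^{\mathrm M}\le m_n$. Applying (4) in both markets yields
$$\phi_iv_r^{\mathrm M}(1+v_r^{\mathrm M})+\frac{\gamma_i}{d_r}(1+v_r^{\mathrm M})^2=m_n^{\mathrm M}\le m_n\le\phi_i\frac{v_rS}{W_r}+\frac{\gamma_i}{d}\frac{S^2}{W_r}.$$
We have $v_rS/W_r\le v_r(1+v_r)<v_r^{\mathrm M}(1+v_r^{\mathrm M})$. Since $\phi_i+\gamma_i>0$, it follows that $\gamma_i>0$ and
$$(1+v_r^{\mathrm M})^2\le\delta_r\frac{S^2}{W_r}. \tag{14}$$

Next, $S/\sqrt{W_r}=\sqrt{W_r}+v_r/\sqrt{W_r}\le\sqrt S+v_r$. Together with $\delta_r\le1$, this gives
$$v_r^{\mathrm M}-v_r\le\sqrt{\delta_rS}-1\le\frac{\delta_rS-1}{2}\le\frac{\delta_rV^+}{2}.$$
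Summing over all paths yields $V^{\mathrm M}\le\frac32V^+$.

### F.2 Optimality of the constant

Take two disjoint paths with one single-attribute ISP each, and fixed costs. Let $b_1=0$ and $b_2=b>0$. Choose the costs such that $\kappa_1=\sqrt{1+b}$ and $\kappa_2=1/2$ at demand limit $d$.

Under competition, $x=0$ satisfies (3), so $V^+=b$. Without competition, $v_2^{\mathrm M}=b$ and $v_1^{\mathrm M}=\max(0,\sqrt{\delta_1(1+b)}-1)$. As $\delta_1\to1$,
$$\frac{V^{\mathrm M}}{V^+}\to1+\frac{\sqrt{1+b}-1}{b}.$$
The right side tends to $3/2$ as $b\to0$.

### F.3 Zero base valuations

Let costs be fixed and all $b_r=0$. Let $P$ be the set of paths with $v_r^{\mathrm M}>0$. We may assume that $P\ne\emptyset$.

Each $r\in P$ has an attribute $i\in n$ that is active in the monopoly, so $(1+v_r^{\mathrm M})^2=d_r\rho_n/\gamma_i$. Under competition, (3) gives $d\rho_n/\gamma_i\le S^2/W_r$. Hence (14) holds for all $r\in P$.

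Since $S^2/W_r\le S(1+v_r)$ and $\sum_{r\in P}\delta_r\le1$, the Cauchy–Schwarz inequality gives
$$|P|+V^{\mathrm M}\le\Big(\sum_{r\in P}\frac{S^2}{W_r}\Big)^{1/2}\le\sqrt{(1+V^+)(|P|+V^+)}\le|P|+V^+ .$$
Thus $V^{\mathrm M}\le V^+$. ∎
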